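\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{aspt}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Wick}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\snr}{snr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Thresholds for Inlier Recovery in Robust Registration\\ via Subgraph Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

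\begin{document}
\maketitle

\begin{abstract}
Robust registration requires finding, among $n$ pairs of points in $\reals^d$, the $k$ pairs that are related by an unknown rotation. For noiseless Gaussian data, Wu, Khoo and Wang proved that the row sums of the Gram-matrix overlap recover these inliers exactly when $k\gtrsim\sqrt{(n+d)\log n}$ and $\log n\lesssim d\lesssim n^2/\log n$. We allow the inliers to be noisy, with correlation $\rho$, and replace row sums by sums over connected graphs. The resulting polynomial-time method achieves exact recovery from $\eps\sqrt n$ inliers, for every fixed $\eps>0$ and every fixed noise level. When $\rho\to0$ and $k=o(n/\log n)$, it needs only $(1+\eps)\rho^{-2}\sqrt{n/e}$ inliers. There is no upper limit on the dimension, and the lower limit coincides, constant included, with that of an oracle who knows the rotation. We also prove that, in every dimension, low-degree polynomials can improve neither the exponent $1/2$ nor, for polynomially small $\rho$, the constant $1/e$. Without a restriction on running time, order $\rho^{-4}\log n$ inliers suffice.
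\end{abstract}

\section{Introduction}

Aligning two point sets by a rotation is a basic step in computer vision and in the comparison of learned embeddings. If every proposed correspondence is correct, one singular value decomposition solves the problem. If most of them are wrong, the difficulty lies in finding the correct ones, called inliers. Wu, Khoo and Wang \cite{WKW} cast this task as a planted problem for the Hadamard product of the two Gram matrices. For $n$ Gaussian pairs in $\reals^d$ with $k$ noiseless inliers, their strongest guarantee \cite[Theorem 2 and Corollary 2]{WKW} is that thresholding the row sums recovers the inliers exactly when
\begin{equation}\label{eq:old}
k\gtrsim\sqrt{(n+d)\log n},\qquad \log n\lesssim d\lesssim n^2/\log n .
\end{equation}
We know of no later improvement for this model. It is natural to ask whether the logarithm and the loss in high dimension are needed, and what happens when the inliers are noisy.

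For matrices with independent entries the corresponding questions are well understood. Planted cliques of size $\eps\sqrt n$ can be found in polynomial time \cite{AKS}. Message passing locates a planted submatrix once a signal-to-noise ratio exceeds $1/e$ \cite{DM,HWX}, and low-degree polynomials fail below this value \cite{SohnWein}. These results do not apply to Gram matrices, whose rank may be as small as order $\log n$. Correlated Gram matrices have recently been studied in Procrustes and geometric graph matching, where all points are inliers and a permutation is unknown. In that problem, tree counts \cite{NSX} and seeded path counts \cite{HJLL} succeed at constant correlation when $d$ exceeds a large power of $\log n$.

We let the two points of an inlier pair have correlation $\rho$, so that \cite{WKW} treats $\rho=1$. The paper makes two contributions.
\begin{itemize}
\item We give a polynomial-time method that extends the row sum to a sum over connected graphs. At any fixed correlation, it replaces the first condition in \eqref{eq:old} by $k\ge\eps\sqrt n$. At vanishing correlation and $k=o(n/\log n)$, it needs $k\ge(1+\eps)\rho^{-2}\sqrt{n/e}$. The second condition in \eqref{eq:old} becomes $d\ge(1+\eps)d^*$, for an explicit $d^*$ of order $\rho^{-2}\log n$.
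\item We prove matching limits. Below $d^*$ every estimator fails, even if the rotation is revealed. Below the stated number of inliers, low-degree polynomials fail in every dimension; this is sharp in the constant for polynomially small $\rho$, and in the exponent for fixed $\rho$. The latter obstruction is not statistical, since an exhaustive search succeeds with order $\rho^{-4}\log n$ inliers.
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} describes the algorithm and states the main theorem. Section~\ref{sec:limits} gives the statistical and computational limits, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. For matrices, $\|M\|$ is the spectral norm, $\|M\|_F$ the Frobenius norm, and $\langle M,M'\rangle=\tr(M^\top M')$. The columns of $X$ indexed by $S$ form $X_S$. The letters $c,C$ denote positive absolute constants whose values may vary, and $c_\eps,C_\eps$ may depend on $\eps$. Limits are taken as $n\to\infty$, with $k,d,\rho$ depending on $n$. ``With high probability'' means with probability $1-o(1)$.

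\section{Model Setting}\label{sec:model}

We observe $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ in $\reals^{d\times n}$.

\begin{aspt}\label{aspt}
There are a set $G\subset[n]$ of size $k$, an orthogonal matrix $R$, and a number $\rho\in(0,1]$ such that
\[
Y_i=\begin{cases}\rho RX_i+\sqrt{1-\rho^2}\,\xi_i,& i\in G,\\ \xi_i,& i\notin G,\end{cases}
\]
where all $X_i$ and $\xi_i$ are independent $\mathcal N(0,I_d)$ vectors.
\end{aspt}

The set $G$ and the matrix $R$ are unknown, while $k$ and $\rho$ are given. Let $P$ and $Q$ be the laws of an inlier pair and of an outlier pair. We use throughout
\[
r=\frac kn,\qquad \lambda=\frac{k^2\rho^4}{n},\qquad \Delta=\rho^2d .
\]

\begin{defn}
An estimator $\hat G$ achieves exact recovery if $\bbP(\hat G=G)\to1$, uniformly over $G$ and $R$.
\end{defn}

\begin{rem}
If $\rho=1$, then almost surely $G=\{i:\|X_i\|=\|Y_i\|\}$, whatever $k$ is. This exact comparison breaks down under noise. The interest of \eqref{eq:old}, and of any improvement of it, therefore lies in methods that tolerate noise. For this reason we state the main theorem for $\rho<1$.
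\end{rem}

For $\rho<1$, the log-likelihood ratio of $P$ to $Q$ is
\begin{equation}\label{eq:llr}
\ell_R(x,y)=-\frac d2\log(1-\rho^2)-\frac{\rho^2(\|x\|^2+\|y\|^2)-2\rho\,y^\top Rx}{2(1-\rho^2)} .
\end{equation}
A Gaussian integral gives, for $s\in[0,1]$,
\begin{equation}\label{eq:chernoff}
\E_Qe^{(1-s)\ell_R}=\E_Pe^{-s\ell_R}=e^{-dI(s)},\qquad I(s)=\frac12\log\frac{1-s^2\rho^2}{(1-\rho^2)^s}.
\end{equation}
The critical dimension is
\[
d^*=\inf_{0<s<1}\frac{s\log n+(1-s)\log k}{I(s)} .
\]
The expansion $2I(s)=\sum_{t\ge1}(s-s^{2t})\rho^{2t}/t$ shows that
\begin{equation}\label{eq:dstar}
2(1-\rho^2)\log n\le\rho^2d^*\le2\big(\sqrt{\log n}+\sqrt{\log k}\big)^2 ,
\end{equation}
and that the upper bound is asymptotically exact as $\rho\to0$.

\section{Subgraph Sum Matching}\label{sec:alg}

\subsection{Matching Algorithm with Subgraph Sums}

Put $Z_i=Y_iX_i^\top$, and write $Z$ for the matrix of a generic pair. Its mean is $\rho R$ under $P$ and zero under $Q$. The overlap matrix $H=(X^\top X)\circ(Y^\top Y)$ of \cite{WKW} has entries $H_{ij}=\langle Z_i,Z_j\rangle$. Its $i$-th row sum is thus $\langle M,Z_i\rangle$ with $M=\sum_jZ_j$. We look for a better matrix $M$, judged by
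\[
\snr(M)=\rho\langle M,R\rangle/\|M\|_F .
\]
This is the mean score of a fresh inlier divided by the standard deviation of the score of a fresh outlier.

The first ingredient produces a large constant value of $\snr$. For a polynomial $p$, its Wick ordering $\Wick(p)$ is obtained by replacing each power $x^t$ of each variable with the monic Hermite polynomial $\mathrm{He}_t(x)$. This operation commutes with orthogonal changes of variables. Let $\Gamma$ range over the connected simple graphs on $m$-element subsets of $V\subset[n]$, with one marked vertex $o$. Let $|\Gamma|$ be the number of edges plus one. The \emph{subgraph sum of order $m$} over $V$ is
\begin{equation}\label{eq:sum}
r^m\sum_\Gamma\Big(\frac{\rho^2}d\Big)^{|\Gamma|}\psi_\Gamma(Y)\psi_\Gamma(X)^\top,
\qquad
\psi_\Gamma(X)=\Wick\Big(X_o\prod_{uv\in E(\Gamma)}X_u^\top X_v\Big)\in\reals^d .
\end{equation}
For $m=1$ it is a multiple of $\sum_{j\in V}Z_j$, which gives the row sum. Sums over trees are used for planted submatrices in \cite{SohnWein} and for Procrustes matching in \cite{NSX}. Wick ordering suppresses the correlations between graphs that low rank would otherwise create; a harmonic projection serves a similar purpose in \cite{HJLL}.

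The second ingredient is a screening rule. Given $M$ and $a>0$, obtain $\bar M$ from $M/\|M\|_F$ by setting to zero all singular values larger than $2\rho/a$, with $\bar M=0$ if $M=0$. Define
\[
\cA(M,a)=\{Z:|\langle\bar M,Z\rangle|\ge a/4\}.
\]
Summing the fresh $Z_i$ that pass this screen gives a better matrix, and the step can be repeated. Repeated screening on fresh samples is used for planted cliques in \cite{DGP}, and classifying a withheld fold is used in \cite{HWX}.

Algorithm~\ref{alg} combines the two ingredients. It involves two absolute constants $C_0,C_1$, fixed in Appendix~\ref{app:pre}, and the level $a_*=C_1\sqrt{\log n}$.

\begin{algorithm}[htb]
\caption{Subgraph Sum Matching.}\label{alg}
\begin{algorithmic}[1]
\Require $X,Y,k,\rho$; constants $b,m,a_0,\Lambda$.
\State Let $a_t=2^ta_0$, and let $T$ be the largest integer with $a_T\le(\log n)^{1/3}$.
\State Assign the indices independently and uniformly to $b$ folds.
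\For{each fold $F$}
\State Let $V_0$ be the union of $b-3$ other folds, and let $V_{T+1}$ be one more fold. Form disjoint sets $V_1,\dots,V_T$ by sending each index of the last fold to $V_t$ with probability $2^{-t}$.
\State Let $M_0$ be the subgraph sum over $V_0$, of order $m$ if $\lambda\le\Lambda$ and of order $1$ otherwise.
\State For $t=1,\dots,T+1$, let $M_t=\sum_{i\in V_t}Z_i\,\ind\{Z_i\in\cA(M_{t-1},a_{t-1})\}$.
\If{$\Delta\ge C_0\log n$}
\State Put $i\in F$ in $\hat G$ when $Z_i\in\cA(M_{T+1},a_*)$.
\Else
\State Obtain $\hat R$ from $bM_{T+1}/(k\rho)$ by capping its singular values at $1$.
\State Put $i\in F$ in $\hat G$ when $\ell_{\hat R}(X_i,Y_i)\ge\log(n/k)$, with $\ell_{\hat R}$ as in \eqref{eq:llr}.
\EndIf
\EndFor
\State \Return $\hat G$.
\end{algorithmic}
\end{algorithm}

\subsection{Consistency Results of Subgraph Sum Matching}

The analysis has three steps. A moment computation shows that $\snr(M_0)\ge a_0$. Each round of screening then doubles the guaranteed value of $\snr$. Finally, $M_{T+1}$ is accurate enough to classify the withheld fold without error.

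\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1/2)$. Suppose that Assumption~\ref{aspt} holds with $\rho\le1-\eps$, that $d\ge(1+\eps)d^*$, and that one of the following holds:
\begin{enumerate}
\item[i)] $\rho\ge\eps$ and $k\ge\eps\sqrt n$;
\item[ii)] $\lambda\ge(1+\eps)/e$ and $k\rho^4/\log n\to\infty$.
\end{enumerate}
Then Algorithm~\ref{alg}, with constants $b,m,a_0,\Lambda$ that depend only on $\eps$, achieves exact recovery in time $(nd)^{C_\eps}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $k\rho^4=\lambda n/k$, the second condition in ii) follows from the first when $k=o(n/\log n)$. Graphs with more than one vertex are needed only when $\lambda\le\Lambda$. For larger $\lambda$, the running time is $O_\eps(nd^2+d^3\log\log n)$.

The theorem also covers correlations close or equal to one, and hence the whole range \eqref{eq:old}.

\begin{corollary}\label{cor}
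For every $\eps>0$ there is $\rho_0<1$ such that, for $\rho\in[\rho_0,1]$, exact recovery is achievable in polynomial time whenever $k\ge\eps\sqrt n$ and $d\ge\eps\log n$.
\end{corollary}

\begin{proof}
As $I(1/2)\to\infty$ when $\rho\to1$, we can choose $\rho_0$ so that $d^*\le\frac\eps2\log n$ at correlation $\rho_0$. Replace each $Y_i$ by $(\rho_0/\rho)Y_i+(1-\rho_0^2/\rho^2)^{1/2}\xi_i'$, with fresh standard Gaussian vectors $\xi_i'$. The new data satisfy Assumption~\ref{aspt} with correlation $\rho_0$, and Theorem~\ref{thm:main}~i) applies with a smaller $\eps$.
\end{proof}

For example, at $d\asymp n^2/\log n$, condition \eqref{eq:old} asks for order $n$ noiseless inliers. Theorem~\ref{thm:main} asks for $\eps\sqrt n$ inliers at any fixed noise level.

\section{Limits of Inlier Recovery}\label{sec:limits}

\subsection{Statistical Limits}

We first place no restriction on the running time.

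\begin{theorem}\label{thm:stat}
Fix $\eps\in(0,1/2)$. Suppose that Assumption~\ref{aspt} holds with $\rho\le1-\eps$ and $1\le k\le n/2$. In i) and ii), let $G$ be uniformly random and let $R$ be independent and Haar distributed.
\begin{enumerate}
\item[i)] If $k\ge n^\eps$ and $d\le(1-\eps)d^*$, then $\bbP(\hat G=G)\to0$ for every estimator, even one that is given $R$.
\item[ii)] For every $d$, every estimator based on $(X,Y)$ satisfies
\[
\bbP(\hat G=G)\le\frac{k+1}{2\log(n/k)}\log\frac1{1-\rho^4}+o(1).
\]
\item[iii)] If $\min\{k\rho^4,\Delta\}\ge C\log n$ for a sufficiently large $C$, then exact recovery is achievable in time $n^{O(\rho^{-4}\log n)}d^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

Part i) shows that the dimension condition of Theorem~\ref{thm:main} is sharp. Together, the three parts show that for $n^\eps\le k\le n^{1-\eps}$ the statistical boundary is $\min\{k\rho^4,d\rho^2\}\asymp\log n$. At fixed correlation and $d\ge C\rho^{-2}\log n$, order $\log n$ inliers are necessary and sufficient.

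\subsection{Limits of Low-Degree Polynomials}

The gap between Theorems~\ref{thm:main} and~\ref{thm:stat} cannot be closed by low-degree polynomials. This class contains the entries and row sums of $H$, its power iterations, and the scores given by subgraph sums. We use the estimation framework of \cite{SchrammWein,SohnWein}, in which the labels are drawn independently.

\begin{theorem}\label{thm:ld}
Fix $\eps\in(0,1/2)$. Generate the data as in Assumption~\ref{aspt}, but with independent labels $\theta_i=\ind\{i\in G\}\sim\mathrm{Bernoulli}(r)$, where $r=k/n\le1/2$, and an independent Haar matrix $R$. Let $d\ge1$ be arbitrary, let $D\ge1$, and suppose that one of the following holds:
\begin{enumerate}
\item[i)] $\rho\le1-\eps$, $k\le n^{1/2-\eps}$, and $D\le c_\eps\log^2n/\log\log n$;
\item[ii)] $\lambda\le(1-\eps)(1-r)/e$ and $D\le c\rho^{-1/4}$.
\end{enumerate}
Here $c,c_\eps$ are sufficiently small. Then, for large $n$, every polynomial $f$ of degree at most $D$ in the entries of $(X,Y)$ satisfies
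\[
\E(f-\theta_1)^2\ge r-C_\eps r^2 .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ld}.
\end{proof}

The constant estimator has error $r-r^2$, so these polynomials gain nothing to first order when $r\to0$. Take $k\asymp n^\alpha$ with $1/2<\alpha<1$, keep $\lambda$ fixed, and let $d\ge(1+\eps)d^*$. If $\lambda>1/e$, all labels are recovered in polynomial time. If $\lambda<1/e$, polynomials of degree $n^{\Omega(1)}$ cannot estimate even one label. This is evidence of hardness for general efficient algorithms, and not a proof of it.

\section{Conclusion}\label{sec:concl}

The row sum of the Gram-matrix overlap is the first member of a family of subgraph sums. Combined with screening, this family recovers noisy inliers in every dimension above the oracle threshold, from a number of inliers that low-degree polynomials cannot improve in the sense of Theorem~\ref{thm:ld}.

Some questions remain. The algorithm uses $k$ and $\rho$, and the exponent in its running time grows as $\eps\to0$. When $k\rho^4\asymp\log n$, we have located the statistical boundary only up to constants. We have also not tried to optimize the degree $\rho^{-1/4}$ in Theorem~\ref{thm:ld}.

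\appendix

\section{Preliminary Lemmas}\label{app:pre}

Under $P$ or $Q$, the score $\langle A,Z\rangle$ is a quadratic form in a standard Gaussian vector. The matrix of this form has Frobenius norm at most $\|A\|_F$ and spectral norm at most $\|A\|$. The Hanson--Wright inequality \cite[Theorem 6.2.1]{Vershynin} therefore gives, under either law,
\begin{equation}\label{eq:HW}
\bbP\big(|\langle A,Z\rangle-\E\langle A,Z\rangle|\ge t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|A\|_F^2},\frac t{\|A\|}\Big\}\Big).
\end{equation}

\begin{lem}\label{lem:screen}
There is an absolute constant $c_1>0$ such that $Q(Z\in\cA(M,a))\le2e^{-c_1a^2}$ for all fixed $M$ and $a>0$. If $\snr(M)\ge a$, then also $P(Z\notin\cA(M,a))\le2e^{-c_1a^2}$.
\end{lem}

\begin{proof}
We have $\|\bar M\|_F\le1$ and $\|\bar M\|\le2/a$. The deleted singular values exceed $2\rho/a$ and their squares sum to at most one, so they sum to at most $a/(2\rho)$. Hence $\snr(M)\ge a$ implies $\E_P\langle\bar M,Z\rangle=\rho\langle\bar M,R\rangle\ge a/2$. Apply \eqref{eq:HW} with $t=a/4$.
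\end{proof}

\begin{lem}\label{lem:boost}
Let $\Delta\ge1$, and let $V$ consist of $n'$ indices, of which $k'\ge1$ are inliers. Let $\cA=-\cA$ be a fixed set with $Q(Z\in\cA)\le q_0^2$ and $P(Z\notin\cA)\le q_1^2$, where $q_1\le1/8$. Suppose that $\zeta=(k'+n'q_0)/(k'^2\rho^4)\le1$. Then, with probability at least $1-C/k'-C/d$, the matrix $M=\sum_{i\in V}Z_i\ind\{Z_i\in\cA\}$ satisfies
\[
\|M/k'-\rho R\|_F\le2q_1\sqrt\Delta+C\Delta\sqrt\zeta,\qquad \snr(M)\ge c_2(\Delta^{-1}+\zeta)^{-1/2},
\]
where $c_2\in(0,1)$ is an absolute constant.
\end{lem}

\begin{proof}
For $\|A\|_F=1$, direct computation gives
\begin{equation}\label{eq:mom}
\E_P\langle A,Z\rangle^2=\rho^2\langle A,R\rangle^2+1+\rho^2\tr\big((R^\top A)^2\big)\le3\Delta,\qquad \E_Q\langle A,Z\rangle^4\le9 .
\end{equation}
The outlier terms of $M$ have mean zero by symmetry. By \eqref{eq:mom} and Cauchy--Schwarz,
\[
\|\E M/k'-\rho R\|_F=\|\E_P[Z\ind\{Z\notin\cA\}]\|_F\le2q_1\sqrt\Delta .
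\]

Write $N=M-\E M=\sum_iN_i$ with independent centred terms. Let $\Sigma$ be the covariance operator of $N$, and put $w=k'+n'q_0$. Use Cauchy--Schwarz on the outlier terms, together with \eqref{eq:mom} and $\E\|Z\|_F^8\le Cd^8$. This gives
\[
\|\Sigma\|\le3k'\Delta+3n'q_0\le3wd,\qquad \tr\Sigma\le Cwd^2,\qquad \sum_i\E\|N_i\|_F^4\le Cwd^4 .
\]
The diagonal and off-diagonal parts of $\|N\|_F^2=\sum_{i,j}\langle N_i,N_j\rangle$ are uncorrelated, so
\[
\Var\|N\|_F^2\le\sum_i\E\|N_i\|_F^4+2\tr\Sigma^2\le C(wd^4+w^2d^3).
\]
By Chebyshev's inequality, $\|N\|_F\le C\sqrt w\,d=Ck'\Delta\sqrt\zeta$ except with probability $C/w+C/d$. This proves the first claim.

Next, $\Var\langle N,R\rangle\le3d(k'\Delta+n'q_0)$. Hence $|\langle N,R\rangle|\le k'\rho d/4$ except with probability $48/k'+48\zeta\rho^2/d$. On these events $\rho\langle M/k',R\rangle\ge\Delta/2$ and $\|M/k'\|_F\le2\sqrt\Delta+C\Delta\sqrt\zeta$, which proves the second claim.
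\end{proof}

We fix $C_1=2/\sqrt{c_1}$ and $C_0=2C_1^2/c_2^2$. At the level $a_*=C_1\sqrt{\log n}$, both error probabilities in Lemma~\ref{lem:screen} are then at most $n^{-3}$.

In the next two lemmas $R$ is Haar distributed on $O(d)$, and $L_R=e^{\ell_R}$. We write $z_i$ for a pair $(x_i,y_i)$, and $\|\cdot\|_Q$ for the $L^2$ norm under a product of copies of $Q$. We use the first fundamental theorem for $O(d)$ \cite{Weyl}: the invariant polynomials in several vectors are generated by their inner products. The argument for Lemma~\ref{lem:molien} also appears in \cite[Lemma 47]{WH}.

\begin{lem}\label{lem:molien}
For $\rho<1$ and all $d,j\ge1$, we have $\|\E_R\prod_{i\le j}L_R(z_i)\|_Q^2\le(1-\rho^4)^{-j(j+1)/2}$.
\end{lem}

\begin{proof}
A Gaussian integral gives $\E_Q[L_RL_{R'}]=\det(I_d-\rho^2R^\top R')^{-1}$. So the left side equals $\E\det(I_d-\rho^2R)^{-j}$. By Molien's formula this is $\sum_t\rho^{2t}N_t$, where $N_t$ is the dimension of the homogeneous invariants of degree $t$ in $j$ vectors. These invariants are generated by $j(j+1)/2$ quadratics.
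\end{proof}

The last lemma bounds cumulants of products of entries of $R$. Asymptotics at fixed order are known \cite{CS}, as are uniform moment bounds derived from recursions \cite{CM}. We need a cumulant bound with only exponential growth in the order.

Call the elements of $[2l]$ \emph{slots}. Let $\pi$ be a partition of the slots, and let $p,q$ be perfect matchings of them. Give slot $u$ a row index $\alpha_u$ and a column index $\beta_u$. Choose these so that two slots share a row exactly when $p$ matches them, and share a column exactly when $q$ matches them. Let $\kappa(\pi,p,q)$ be the joint cumulant of the variables $\prod_{u\in B}R_{\alpha_u\beta_u}$, $B\in\pi$. The union of $p$ and $q$ consists of $h$ alternating cycles, of lengths $2s_1,\dots,2s_h$. Let $g$ be the number of blocks of the join $\pi\vee p\vee q$.

\begin{lem}\label{lem:haar}
If $l^8\le cd$ for a sufficiently small $c$, then $d^l|\kappa(\pi,p,q)|\le2(28/d)^{l-h}d^{-3(g-1)/2}$.
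\end{lem}

\begin{proof}
Let $\Phi$ be smooth. By invariance, the derivative of $R_{\alpha'\beta}\Phi(R)$ along the rotation of rows $\alpha$ and $\alpha'$ has mean zero. Summing over $\alpha'$ gives the Schwinger--Dyson identity
\[
(d-1)\E[R_{\alpha\beta}\Phi]=\E[\cD\Phi],\qquad \cD=\partial_{\alpha\beta}-\sum_{\alpha',\beta'}R_{\alpha\beta'}R_{\alpha'\beta}\,\partial_{\alpha'\beta'} .
\]
Fix a slot $u$ and take $(\alpha,\beta)=(\alpha_u,\beta_u)$. Write the block products as $R_{\alpha\beta}F_1,F_2,\dots,F_j$. Apply the identity to $\Phi=F_1\exp(\sum_{i\ge2}t_iF_i)$, divide by $\E\exp(\sum_{i\ge2}t_iF_i)$, and apply $\partial_{t_2}\cdots\partial_{t_j}$ at zero. The result is
\begin{equation}\label{eq:SD}
(d-1)\kappa(\pi,p,q)=\kappa^--\sum_{v\ne u}\kappa\big(\pi_{uv},p,(uv)q\big).
\end{equation}
Here $\pi_{uv}$ merges the blocks of $u$ and $v$, and $(uv)q$ is the image of $q$ under the transposition. The term $\kappa^-$ is present only when $u$ lies on a cycle $\{u,v\}$ of length two. It is the cumulant obtained by merging the blocks of $u$ and $v$ and deleting both slots. If the merged block becomes empty, then $\kappa^-=0$, except that $\kappa^-=1$ when $l=1$.

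Put $\phi(s)=28^{s-1}/s^2$, and give $(\pi,p,q)$ the weight
\[
\omega=d^{-3(g-1)/2}\prod_{i\le h}\phi(s_i)d^{1-2s_i}.
\]
Let $B_l$ be the maximum of $|\kappa|/\omega$ over triples on $2l$ slots, with $B_0=1$. Let the cycle through $u$ have length $2s$. The weights on the right of \eqref{eq:SD} compare with $\omega$ as follows.
\begin{itemize}
\item A nonzero term $\kappa^-$ has weight $d\omega$.
\item If $v$ lies on another cycle, the two cycles merge and $g$ drops by at most one. The new weight is at most $28l^2\sqrt d\,\omega$.
\item If $v$ lies on the same cycle, then $g$ is unchanged, because $u$ and $v$ share a block of $\pi_{uv}$. If $v$ is at odd distance from $u$, the cycle stays whole and the weight is $\omega$. Otherwise it splits into lengths $2s'$ and $2(s-s')$, once for each $1\le s'<s$. These terms have total weight
\[
d\omega\sum_{s'}\frac{\phi(s')\phi(s-s')}{\phi(s)}=\frac{d\omega}{28}\sum_{s'}\Big(\frac1{s'}+\frac1{s-s'}\Big)^2\le\frac{d\omega}4 .
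\]
\end{itemize}
Deletion requires $s=1$ and splitting requires $s\ge2$. Hence
\[
(d-1-56l^3\sqrt d)B_l\le\max\{dB_{l-1},dB_l/4\}.
\]
For small $c$ this gives $B_l\le(1+Cl^3/\sqrt d)B_{l-1}$, and so $B_l\le\exp(Cl^4/\sqrt d)\le2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We begin with the behaviour of the subgraph sum.

\begin{prop}\label{prop:sum}
Fix $m\ge1$ and $\vartheta\in(0,1]$. Suppose that $\lambda\asymp1$, $r\to0$ and $\Delta\to\infty$. Let $V$ have $(\vartheta+o(1))n$ indices, of which $(\vartheta+o(1))k$ are inliers. Let $M$ be the matrix \eqref{eq:sum}, and put
\[
\gamma_m=\frac{(\vartheta\lambda)^m}{(m-1)!}\sum_{\Gamma\text{ connected on }[m]}\rho^{4(|E(\Gamma)|-m+1)},
\]
where the sum is over unmarked graphs. Then $\snr(M)-\sqrt{\gamma_m}\to0$ in probability.
\end{prop}

\begin{proof}
Replacing $Y$ by $R^\top Y$, we may assume $R=I_d$. Since $\gamma_m\asymp1$, by Chebyshev's inequality it suffices to prove, for $j=1,2$,
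\begin{equation}\label{eq:goal}
\E(\rho\tr M)^j=\gamma_m^j+o(1),\qquad \E\|M\|_F^{2j}=\gamma_m^j+o(1).
\end{equation}

\emph{Expansion in diagrams.} Let $(X_0,Y_0)$ be a fresh pair, which we call a root. Given $M$, the score $Y_0^\top MX_0$ has mean $\rho\tr M$ if the root is an inlier, and second moment $\|M\|_F^2$ if it is an outlier. Joining the root to $o$ turns $\Gamma$ into a rooted graph with $|\Gamma|$ edges, and $X_0^\top\psi_\Gamma(X)$ is the Wick-ordered product of $X_u^\top X_v$ over these edges. Thus the first moment in \eqref{eq:goal} is a sum over $j$-tuples of graphs, each with its own inlier root. The second is a sum over $2j$-tuples of graphs, attached in pairs to $j$ outlier roots. Each graph occurs in an $X$-copy and a $Y$-copy.

The expectation of a product of Wick-ordered Gaussian monomials is the sum, over perfect matchings of the factors with no pair inside one monomial, of the product of the covariances \cite[Theorem 3.12]{Janson}. Here such a matching, or diagram, pairs the half-edges at each vertex and never pairs two from the same copy. Call a pair made of an $X$-half-edge and a $Y$-half-edge a \emph{switch}. A switch is possible only at an inlier, where it contributes $\rho$.

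The diagram links the edges into closed loops. Each loop has length $w\ge2$ and an even number $\sigma$ of switches, and summing over its coordinate gives a factor $d$. Distribute the normalization in \eqref{eq:sum} as $d^{-1/2}$ per edge of each copy. The value of a loop is then $d^{1-w/2}\rho^\sigma$, and
\begin{equation}\label{eq:loop}
d^{1-w/2}\rho^\sigma\le\Delta^{1-w/2}\ \text{ always},\qquad d^{1-w/2}\rho^\sigma\le\rho^w\Delta^{1-w/2}\ \text{ if }\sigma>0 .
\end{equation}

\emph{Negligible diagrams.} The multiplicity of a vertex is the number of graphs in the tuple that contain it. At a vertex of multiplicity one, every pair is a switch, so the vertex is an inlier. Fix a spanning tree of each rooted graph, and assign to each non-root vertex of multiplicity one the edge to its parent. These edges are distinct, and both copies of each lie on loops with a switch. By \eqref{eq:loop}, the value of the diagram is at most $\prod_{\text{loops}}\Delta^{1-w/2}$ times a factor $\rho^2$ for each such vertex.

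The coefficient of each graph is $r^m\rho^{2|\Gamma|}\le(r\rho^2)^m$. Group the terms by the isomorphism type of the tuple, its inlier labels and its diagram. The number of types depends only on $m$. Summing over the positions of the non-root vertices, one type contributes at most $\prod_{\text{loops}}\Delta^{1-w/2}\prod_vf_v$, where
\[
f_v=\begin{cases}
k\cdot r\rho^2\cdot\rho^2=\lambda&\text{for an inlier of multiplicity one},\\
n(r\rho^2)^2=\lambda&\text{for an outlier of multiplicity two},\\
k(r\rho^2)^2=r\lambda&\text{for an inlier of multiplicity two},\\
n(r\rho^2)^3\le r\lambda&\text{for multiplicity at least three}.
\end{cases}
\]
Up to an error $o(1)$, we may therefore assume that all loops have length two, all inliers have multiplicity one, and all outliers have multiplicity two. The roots have these multiplicities by construction.

\emph{Remaining diagrams.} A loop of length two consists of two parallel edges from different copies. If one is an $X$-edge and the other a $Y$-edge, both endpoints are inliers. Otherwise the edges come from different graphs, so both endpoints have multiplicity two and are outliers. By connectivity, all vertices of a graph have the label of its root.

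With inlier roots the graphs are disjoint. The only diagram matches each $X$-edge with its $Y$-copy, and its value is $\rho^{2|\Gamma|}$ per graph. With outlier roots, consider two graphs with a common root. At any common vertex, each edge of one is matched with a parallel edge of the other. By connectivity the two graphs coincide. They are disjoint from the other pair, and there is one diagram, of value one.

In both cases, the sum is asymptotic to the $j$-th power of
\[
\frac{(\vartheta nr^2)^m}{m!}\,m\sum_{\Gamma\text{ connected on }[m]}\rho^{4(|E(\Gamma)|+1)}=\gamma_m ,
\]
where we used $kr=nr^2$ and $k\to\infty$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In both cases $\lambda\ge\eps^6$, $k\ge\eps\sqrt n$ and $k\rho^4/\log n\to\infty$. By \eqref{eq:dstar}, $d\ge\Delta\ge2\eps\log n$. Choose $b\ge6$ so that $\vartheta=1-3/b$ satisfies $\vartheta(1+\eps)\ge1+\eps/2$. We choose $a_0\ge1$ in Step 2, in terms of $\eps$ and $b$ only.

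Since $T=O(\log\log n)$ and $2^T\le\log n$, with high probability the size and the number of inliers of every $V_t$ are within a factor $1\pm k^{-1/3}$ of their means. Condition on such a split. As $b$ is fixed, it suffices to treat one fold $F$.

\emph{Step 1: the initial matrix.} We show that $\snr(M_0)\ge a_0$ with high probability. If $\lambda>\Lambda$, apply Lemma~\ref{lem:boost} with $\cA=\reals^{d\times d}$, $q_0=1$ and $q_1=0$. Then $\zeta\le5/\Lambda$, so $\Lambda=10a_0^2/c_2^2$ suffices.

If $\lambda\le\Lambda$, then $r=\lambda/(k\rho^4)\to0$ and Proposition~\ref{prop:sum} applies. In case i), keep in $\gamma_m$ the graphs that contain a fixed spanning tree. In case ii), keep the $m^{m-2}$ trees. This gives, respectively,
\[
\gamma_m\ge\frac{(\eps^6/2)^m(1+\eps^4)^{\binom{m-1}2}}{(m-1)!},\qquad
\gamma_m\ge\Big(\frac{1+\eps/2}e\Big)^m\frac{m^{m-2}}{(m-1)!}.
\]
Both bounds tend to infinity with $m$. Fix $m$ so that both exceed $4a_0^2$.

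\emph{Step 2: screening.} Let $1\le t\le T$, and condition on a matrix $M_{t-1}$ with $\snr(M_{t-1})\ge a_{t-1}$. It is independent of the data in $V_t$. By Lemma~\ref{lem:screen}, we may take $q_0=q_1=2e^{-c_1a_t^2/8}$ in Lemma~\ref{lem:boost}. Since $2^t\le a_t\le(\log n)^{1/3}$,
\[
a_t^2(\Delta^{-1}+\zeta)\le\frac{(\log n)^{2/3}}\Delta+\frac{2b\log n}{k\rho^4}+4b\eps^{-6}a_t^3e^{-c_1a_t^2/8}.
\]
The first two terms tend to zero. Choose $a_0$ so that, for all $t\ge1$, the third is at most $c_2^2/2$ and $q_1\le1/8$. Lemma~\ref{lem:boost} then yields $\snr(M_t)\ge a_t$. The failure probabilities sum to $O_\eps(2^T/k+T/d)=o(1)$.

In round $T+1$ we have $a_T\ge\frac12(\log n)^{1/3}$, so $q_0=q_1=o(\log^{-10}n)$. Since $V_{T+1}$ is a whole fold,
\begin{equation}\label{eq:zeta}
\zeta\le\frac{2b}{k\rho^4}+o(\log^{-10}n)=o(1/\log n).
\end{equation}

\emph{Step 3: classification.} Condition on a matrix $M_{T+1}$ satisfying the conclusions of Lemma~\ref{lem:boost}. It is independent of the data in $F$. If $\Delta\ge C_0\log n$, then $\snr(M_{T+1})\ge a_*$ by \eqref{eq:zeta}. Each index is then misclassified with probability at most $n^{-3}$.

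Suppose now that $\Delta<C_0\log n$. Capping singular values is the Frobenius projection onto a convex set that contains $R$. Hence Lemma~\ref{lem:boost} and \eqref{eq:zeta} give
\[
\rho\|\hat R-R\|_F\le\|bM_{T+1}/k-\rho R\|_F\le o(1)+\frac{C_\eps\log n}{\sqrt{k\rho^4}} .
\]
Put $A=\rho(\hat R-R)/(1-\rho^2)$, so that $\ell_{\hat R}-\ell_R=\langle A,Z\rangle$. The last display shows that $\|A\|_F^2=o(\log n)$. Also $\|A\|=o(1)$: this follows from the same display if $\rho\ge k^{-1/8}$, and from $\|A\|\le2\rho/\eps$ otherwise. Under either law, $|\E\langle A,Z\rangle|\le\sqrt\Delta\|A\|_F=o(\log n)$. Let $u=\frac\eps8\log n$. By \eqref{eq:HW}, with high probability $|\ell_{\hat R}-\ell_R|<u$ at every index of $F$.

Let $\tau=\log(n/k)$, and choose $s\in(0,1)$ with $dI(s)\ge(1+\eps/2)\log(n^sk^{1-s})$. By \eqref{eq:chernoff} and Markov's inequality,
\[
nQ(\ell_R\ge\tau-u)+kP(\ell_R\le\tau+u)\le2e^un^sk^{1-s}e^{-dI(s)}\le2n^{\eps/8}k^{-\eps/2}\to0 .
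\]
So $F$ is classified without error with high probability.

Finally, \eqref{eq:sum} has $O_m(n^m)$ terms, and each entry of $\psi_\Gamma$ is a sum of at most $d^{m^2}$ products of Hermite polynomials. The remaining steps take $O_\eps(nd^2+Td^3)$ operations.
\end{proof}

\section{Proof of Theorem \ref{thm:stat}}\label{app:stat}

\begin{proof}[Proof of i)]
Let $\tau=\log(n/k)$ and $\Phi(s)=\log k+s\tau-dI(s)$. By hypothesis, $\Phi\ge\eps\log k\ge\eps^2\log n$ on $[0,1]$. Let $s$ minimize $\Phi$ there, and put $\mu=dI'(s)$. Since $\Phi'(1)>0$, we have $s<1$. Thus $\mu\le\tau$, with equality unless $s=0$.

Under the tilted law $e^{(1-s)\ell_R+dI(s)}Q$, the variable $\ell_R$ has mean $\mu$ and variance $-dI''(s)\le C_\eps\Delta$. By \eqref{eq:dstar}, this variance is at most $C_\eps\log n$. For $u=(\log n)^{2/3}$, the event $\mathcal E=\{|\ell_R-\mu|\le u\}$ therefore has tilted probability at least $1/2$. Undoing the tilt gives
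\[
\min\{nQ(\mathcal E),kP(\mathcal E)\}\ge\tfrac12e^{\Phi(s)-u}.
\]
So, with high probability, $\mathcal E$ holds for at least one inlier and at least $n^{\eps^2/2}$ outliers.

Given $R$ and the data, the posterior mass of a $k$-set $S$ is proportional to $\exp\sum_{i\in S}\ell_R(X_i,Y_i)$. Exchanging that inlier for each of those outliers shows that the true set has posterior mass at most $\delta=e^{2u}n^{-\eps^2/2}$ with high probability. Any estimator succeeds with probability at most $\delta$ plus the probability that this mass exceeds $\delta$. Both terms tend to zero.
\end{proof}

\begin{proof}[Proof of ii)]
Given $G$, the data have density $\E_R\prod_{i\in G}L_R(z_i)$ with respect to $Q^{\otimes n}$. By Jensen's inequality and Lemma~\ref{lem:molien}, their relative entropy from $Q^{\otimes n}$ is at most $\frac{k(k+1)}2\log\frac1{1-\rho^4}$. This also bounds the mutual information between $G$ and the data. Apply Fano's inequality with $\log\binom nk\ge k\log(n/k)$.
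\end{proof}

\begin{proof}[Proof of iii)]
We enumerate small seed sets, as is done for planted cliques in \cite{AKS}. Let $m=\lceil C'\rho^{-4}\log n\rceil$ with $C'$ large. Taking the constant in the hypothesis larger still, we may assume that $m/k$ is a small constant or less. A seed is an $m$-set $S$. Put $M_S=\sum_{i\in S}Z_i$. We say that $S$ accepts $i$ if $Z_i\in\cA(M_S,a_*)$, and that $S$ is good if $\snr(M_S)\ge a_*$.

For a fixed $S\subset G$, we have $M_S=\rho RX_SX_S^\top+\sqrt{1-\rho^2}\,\xi_SX_S^\top$. By Gaussian concentration, with probability $1-Ce^{-m}$,
\begin{gather*}
md/2\le\|X_S\|_F^2\le2md,\qquad \|X_S\|\le\sqrt d+3\sqrt m,\\
\|\xi_SX_S^\top\|_F\le\sqrt d\|X_S\|_F+\sqrt{2m}\|X_S\|,\qquad |\langle\xi_SX_S^\top,R\rangle|\le\sqrt{2m}\|X_S\|_F .
\end{gather*}
Then $\rho\langle M_S,R\rangle\ge m\Delta/4$ and $\|M_S\|_F\le C(d\sqrt m+m\sqrt\Delta)$. Hence $\snr(M_S)\ge c\min\{\rho^2\sqrt m,\sqrt\Delta\}$, and $S$ is good.

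Split the indices at random into five folds. To classify one of them, call the others $V_1,\dots,V_4$. The following hold with high probability. Each fold has between $k/6$ and $k/4$ inliers. By Markov's inequality, at most a fraction $2^{-m}$ of the seeds in $G\cap V_t$ fail to be good, for $t=1,2$. No seed in $V_t$ accepts $m$ outliers of $V_{t+1}$, since the union bound gives $n^m(n\cdot n^{-3})^m$. Finally, any one good seed chosen independently of the data in a fold accepts all inliers of that fold.

Let $U$ be the largest subset of $V_2$ accepted by a seed in $V_1$. It contains fewer than $m$ outliers and has at least $|G\cap V_2|$ elements, so it misses fewer than $m$ inliers of $V_2$. It therefore contains at least a fraction $(1-12m/k)^m>2^{-m}$ of the seeds in $G\cap V_2$, and one of these is good. Also $|U|\le k$.

Now choose the seed $S\subset U$ that accepts the most indices of $V_3$. By the same reasoning it misses fewer than $m$ inliers of $V_3$. Given the data in $V_1\cup V_2$, a seed with $P(Z\notin\cA(M_S,a_*))>1/64$ does so with probability at most $e^{-ck}$, by Hoeffding's inequality. There are at most $\binom km\le e^{ck/2}$ seeds in $U$. So with high probability the chosen seed has $P(Z\notin\cA(M_S,a_*))\le1/64$.

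Apply Lemma~\ref{lem:boost} on $V_4$ with this set, $q_0=n^{-3/2}$ and $q_1=1/8$. Then $\zeta\le12/(k\rho^4)$, so the resulting matrix has $\snr\ge a_*$. By Lemma~\ref{lem:screen}, it classifies the remaining fold without error with high probability. The running time is dominated by the enumeration of $O(n^m)$ seeds.
\end{proof}

\section{Proof of Theorem \ref{thm:ld}}\label{app:ld}

As in \cite{SohnWein}, we construct a random variable $W$ such that $\E[f\theta_1]=r\E[fW]$ for every $f$ of degree at most $D$. It follows that
\[
\E(f-\theta_1)^2=r+\E(f-rW)^2-r^2\E W^2\ge r-r^2\E W^2 ,
\]
so it suffices to prove $\E W^2\le C_\eps$. The construction uses cumulants, in the spirit of \cite{SchrammWein}. Let $K_j(z_1,\dots,z_j)$ be the joint cumulant, over Haar $R$, of $L_R(z_1),\dots,L_R(z_j)$. Let $K_j^{\le D}$ be its orthogonal projection in $L^2(Q^{\otimes j})$ onto the polynomials of degree at most $D$.

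\begin{prop}\label{prop:dual}
There is such a $W$ with
\begin{equation}\label{eq:dual}
\E W^2\le\sum_{j=1}^D\frac{(nr^2)^{j-1}}{(j-1)!\,(1-r)^j}\,\|K_j^{\le D}\|_Q^2 .
\end{equation}
\end{prop}

\begin{proof}
Given $R$, the pairs are independent with density $U_R=1-r+rL_R\ge1-r$ with respect to $Q$. In the moment--cumulant formula, single out the block that contains the index $1$. Cumulants of order at least two are unchanged by adding constants, so
\[
\E_R\Big[L_R(z_1)\prod_{i\ge2}U_R(z_i)\Big]=\sum_{S\ni1}r^{|S|-1}K_{|S|}(z_S)\,\E_R\prod_{i\notin S}U_R(z_i).
\]
Multiply by $rf$ and integrate against $Q^{\otimes n}$. The left side becomes $\E[f\theta_1]$. On the right, $K_{|S|}$ may be replaced by its projection, because $f$ has degree at most $D$ in $z_S$. We can therefore take
\[
W=\sum_{S\ni1}W_S,\qquad W_S=\frac{r^{|S|-1}K_{|S|}^{\le D}(z_S)}{\prod_{i\in S}U_R(z_i)} .
\]
Since $\E_QL_R=1$, for $j\ge2$ the function $K_j$ has $Q$-mean zero in each variable. Thus each of its Hermite terms involves every variable. So $K_j^{\le D}$ has the same property, and it vanishes for $j>D$. Integrating over a variable in the symmetric difference of two sets shows that the $W_S$ are orthogonal given $R$. Finally, $\E W_S^2\le r^{2|S|-2}(1-r)^{-|S|}\|K_{|S|}^{\le D}\|_Q^2$.
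\end{proof}

The next estimate is the source of the constant $e$.

\begin{prop}\label{prop:K}
If $\eta=28/\Delta\le1$ and $1\le D\le c\rho^{-1/4}$, then for all $j\ge1$,
\[
\|K_j^{\le D}\|_Q^2\le C\,j!\,\big(e(1+\eta)\rho^4\big)^{j-1}.
\]
\end{prop}

\begin{proof}
Since $d\ge\rho^{-2}$, we have $D^8\le c^8d$. So Lemma~\ref{lem:haar} applies for all $l\le D$.

\emph{Step 1: Hermite expansion.} Mehler's formula states that $L_R(x,y)=\sum_{t\ge0}\frac{\rho^t}{t!}\Wick((y^\top Rx)^t)$. Hence $K_j$ is an orthogonal sum of components indexed by $\mathbf t=(t_1,\dots,t_j)$, of degree $2\sum t_i$. Apart from the constant term $1$ when $j=1$, a component vanishes unless all $t_i\ge1$ and $\sum t_i=2l$ is even.

Let $\pi$ partition $2l$ slots into blocks of sizes $t_i$. Let $S_\pi$ be the group of permutations that preserve each block, of order $\mathbf t!=\prod t_i!$, and let $\Pi$ denote averaging over $S_\pi$. Let $\mathcal T\in(\reals^d)^{\otimes2l}\otimes(\reals^d)^{\otimes2l}$ list the joint cumulants of the block products for all row and column indices. By orthogonality of Hermite polynomials, the component $\mathbf t$ has squared norm $\rho^{4l}\|(\Pi\otimes\Pi)\mathcal T\|^2$.

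For a matching $p$, let $\delta_p$ be the tensor that equals one when the indices agree along $p$, and zero otherwise. The tensor $\mathcal T$ is invariant under $O(d)\times O(d)$, so by the first fundamental theorem it is a combination of the $\delta_p\otimes\delta_q$. Evaluating at the indices used in Lemma~\ref{lem:haar} shows that the coefficients are $\kappa(\pi,p,q)$. The linear map $p\mapsto\delta_p$ commutes with $\Pi$. Its squared norm is at most the row sum
\[
\sum_q\langle\delta_p,\delta_q\rangle=d(d+2)\cdots(d+2l-2)\le2d^l .
\]
Since $\kappa(\pi,\sigma p,\sigma q)=\kappa(\pi,p,q)$ for $\sigma\in S_\pi$, we obtain
\[
\|(\Pi\otimes\Pi)\mathcal T\|^2\le\frac{4d^{2l}}{\mathbf t!}\sum_{p,q}\sum_{\sigma\in S_\pi}\kappa(\pi,p,q)\kappa(\pi,p,\sigma q).
\]
There are $(2l)!/\mathbf t!$ ordered partitions with block sizes $\mathbf t$. With $\pi$ now ranging over all partitions into $j$ blocks,
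\begin{equation}\label{eq:Ksum}
\|K_j^{\le D}\|_Q^2\le\ind\{j=1\}+4\sum_{1\le l\le D/4}\frac{j!}{(2l)!}\sum_{\pi,p,q}\sum_{\sigma\in S_\pi}\rho^{4l}d^{2l}|\kappa(\pi,p,q)\kappa(\pi,p,\sigma q)| .
\end{equation}

Consider the bipartite multigraph whose nodes are the $j$ blocks and the $h$ cycles of $(\pi,p,q)$, and whose edges are the slots. It has $g$ components, and its cycle rank is $\nu=2l-j-h+g\ge0$. Lemma~\ref{lem:haar} and $d^{-3/2}\le\rho^3$ give
\begin{equation}\label{eq:kap}
\rho^{2l}d^l|\kappa(\pi,p,q)|\le2\eta^{l-h}\rho^{2(2l-h)+3(g-1)}\le2\rho^{2(j-1)}\eta^{l-h}\rho^{\nu+g-1}.
\end{equation}

\emph{Step 2: the sum over $\sigma$.} Let $h'$ and $\nu'$ refer to $(\pi,p,\sigma q)$. The value of $g$ is unchanged, so $\nu'-\nu=h-h'$. Write $\sigma$ as a shortest product of transpositions, say $N$ of them. They form a forest inside the blocks of $\pi$. We claim that $N\le\nu+\nu'$.

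Start from the graph $p\cup q$ on the slots. Add the transpositions as edges, in the order in which they act, and then complete them to a spanning tree of each block. These $2l-j$ edges reduce the number of components from $h$ to $g$, so exactly $\nu$ of them fail to join two components. A transposition that joins two components merges two cycles of the current pair of matchings. Any other transposition increases the number of cycles by at most one. Thus $h'\le h-(N-\nu)+\nu$, which is the claim.

So at most $D^{2(\nu+\nu')}$ permutations have a given $\nu'$. Since $D^2\rho\le1/2$, \eqref{eq:kap} yields
\begin{equation}\label{eq:sig}
\sum_{\sigma\in S_\pi}\rho^{2l}d^l|\kappa(\pi,p,\sigma q)|\le2\rho^{2(j-1)}\sum_{\nu'\ge0}D^{2(\nu+\nu')}\rho^{\nu'}\le4\rho^{2(j-1)}D^{2\nu}.
\end{equation}

\emph{Step 3: counting.} Fix $p$ and $q$, and put $j'=2l-h+1=j+\nu-g+1$. Call a partition tree-like if its bipartite multigraph is a tree; it then has $j'$ blocks. The complete bipartite graph on $h+j'$ nodes has $(j')^{h-1}(j'-1)!/\prod_i(2s_i-1)!$ spanning trees with degrees $2s_1,\dots,2s_h$ on the first side. Assigning slots to edges and forgetting the labels of the blocks, we find $(j')^{h-2}\prod_i2s_i$ tree-like partitions.

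Any $\pi$ can be made tree-like by moving $\nu+g-1$ slots, one at a time. First turn the $\nu$ slots outside a spanning forest into singleton blocks. Every component now has a leaf, which is a singleton block because cycles have degree at least two. Move one such slot from each of $g-1$ components into a block of the remaining component. Each move can be undone by one of at most $D^2$ moves. Hence at most $D^{2(\nu+g-1)}(j')^h\prod_i2s_i$ partitions have given values of $j,\nu,g$.

There are $(2s-1)!$ pairs of matchings that form a single cycle on $2s$ given slots. Therefore
\[
\frac1{(2l)!}\sum_{(p,q)\text{ with }h\text{ cycles}}\ \prod_i2s_i=\frac1{h!}\binom{l-1}{l-h}.
\]
Combining these counts with \eqref{eq:Ksum}, \eqref{eq:kap} and \eqref{eq:sig} gives
\[
\|K_j^{\le D}\|_Q^2\le\ind\{j=1\}+32\,j!\,\rho^{4(j-1)}\sum_{\nu\ge0,\,g\ge1}(D^4\rho)^{\nu+g-1}\sum_{l,h:\,2l-h+1=j'}\frac{(j')^h}{h!}\binom{l-1}{l-h}\eta^{l-h}.
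\]
For fixed $j'$, the difference $l-h$ determines $l$ and $h$. Moreover $l-1\le j'$ and $(j')^h/h!\le e^{j'}$. So the inner sum is at most $(e(1+\eta))^{j'}\le(e(1+\eta))^j(2e)^\nu$. Since $D^4\rho\le c^4$, the outer sum converges and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ld}]
\emph{Case i).} The cumulant $K_j$ is a combination of products of moments over partitions of $[j]$, with coefficients whose absolute values sum to at most $j^j$. Lemma~\ref{lem:molien} gives $\|K_j\|_Q^2\le j^{2j}(1-\rho^4)^{-j^2}$ for every $\rho<1$. The Hermite component of degree $t$ has squared norm proportional to $\rho^t$. Comparing with the correlation $(2j)^{-1/4}$, we also get $\|K_j^{\le D}\|_Q^2\le(2j)^{D/4}j^{2j}e^j$. Hence, for $j\le D$,
\[
\|K_j^{\le D}\|_Q^2\le(eD^2)^j\min\{\eps^{-j^2},(2D)^{D/4}\}\le(eD^2n^{\eps/2})^j .
\]
The last step uses the first bound when $j\le\eps\log n/(2\log(1/\eps))$, and the second, with $c_\eps$ small, otherwise. Since $nr^2\le n^{-2\eps}$, the terms $j\ge2$ of \eqref{eq:dual} sum to at most $\sum_{j\ge2}(2eD^2n^{-\eps/2})^j=o(1)$. The term $j=1$ is at most $2/\eps$.

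\emph{Case ii).} If $\Delta\ge28/\eps$, then $\eta\le\eps$. Propositions~\ref{prop:dual} and~\ref{prop:K} give
\[
\E W^2\le C\sum_{j\ge1}j\Big(\frac{e(1+\eps)\lambda}{1-r}\Big)^{j-1}\le C\sum_{j\ge1}j(1-\eps^2)^{j-1}\le C_\eps .
\]
If $\Delta<28/\eps$, take instead $W=L_R(z_1)/U_R(z_1)$, so that $rW=\E[\theta_1\mid R,X,Y]$. The condition on $D$ forces $\rho^2\le1/2$. Hence $\E W^2\le2(1-\rho^2)^{-d}\le2e^{2\Delta}\le C_\eps$.
\end{proof}

\end{document}
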